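# Optimal cover-based bounds on the numerical rank of Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for data analysis rely on a Gaussian kernel having few significant eigenvalues. Bermanis, Wolf and Averbuch proposed bounding their number by covering the data with boxes and adding one weight per box. We determine the optimal weights: up to a dimensional constant for all boxes and all parameters, and with the exact leading constant for long thin boxes, which may be curved. The bounds hold for every dataset and every sampling measure. They improve the earlier constant for flat data, and they account for the thickness of a box, without which the earlier bound is false.

We then find the exact asymptotic worst case for the numerical rank on a $C^s$ manifold, in terms of its volume, jointly in the bandwidth and the precision. For each $s>1$, a single manifold attains this bound throughout the asymptotic range.

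*Keywords:* Gaussian kernel, numerical rank, box cover, manifold learning, Kolmogorov width

## 1. Introduction

Methods such as Laplacian Eigenmaps [5] and Diffusion Maps [8] describe a dataset through the leading eigenvectors of a matrix built from the affinities $e^{-\|x-y\|^2/\varepsilon}$. The size of such a description is governed by the number of eigenvalues that are at least a fraction $\delta$ of the largest one. When the data lie on or near a $d$-dimensional manifold in $\mathbb R^m$, one would like to predict this number from the geometry, regardless of how the points were sampled.

Bermanis, Wolf and Averbuch [7] approached this question by summing a single-box estimate from [6] over a cover of the data. They related the result to the length of a plane curve, and left open its relation to the volume of a general manifold.

Later work studies related quantities, such as effective dimension, entrywise approximation rank and metric entropy. Write $L$ for the logarithm of the inverse accuracy. For a fixed cube and bandwidth, the sharp order of the effective dimension is $(L/\ln L)^m$ [12]. For large cubes of side $\ell$, its order is $(\ell\sqrt{L/\varepsilon})^m$ [3]. At fixed bandwidth, the bound $O(L^{5d/2})$ is known for manifolds whose chart derivatives grow at most exponentially with their order [1], and $O(L^d)$ is known for algebraic varieties [2]. The entropy estimates of [14,11] allow general sets and a varying bandwidth. They use covers by balls of radius $\sqrt\varepsilon$, which on a manifold corresponds to a rank of order $\varepsilon^{-d/2}(L/\ln L)^m$. For a fixed smooth density and a fixed threshold, the limit $\varepsilon\to0$ is described by Szegő-type theorems [13].

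In this paper we prove a cover-based bound together with its converse. On a $C^s$ manifold, for $1\ll L\ll1/\varepsilon$, it gives a rank of order at most
$$\Big(\frac L\varepsilon\Big)^{d/2}\Big(1+\frac{L}{\ln(1/(\varepsilon L))}\Big)^{m-d},$$
with an explicit leading term that we show to be attained. In particular, we find the precision at which the ambient dimension starts to matter, and how much it contributes.

Section 2 fixes the notation and recalls the bound of [7]. Section 3 states and proves the new bounds. Section 4 compares the two through examples, and Section 5 concludes.

## 2. Problem setup

Let $\varepsilon>0$ and $0<\delta\le1/2$. For a nonzero finite Borel measure $\mu$ with compact support in $\mathbb R^m$, define
$$G^\mu_\varepsilon u(x)=\int e^{-\|x-y\|^2/\varepsilon}u(y)\,d\mu(y),\qquad u\in L^2(\mu).$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. The counting measure of a finite dataset $M$ gives the Gaussian kernel matrix $G^M_\varepsilon$.

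**Definition 2.1.** The *numerical rank* is $\rho_\delta(G^\mu_\varepsilon)=\#\{j:\lambda_j\ge\delta\lambda_1\}$. For a compact set $X$, let $R_\delta(X)$ be its supremum over all $\mu$ supported in $X$.

Upper bounds on $R_\delta$ therefore apply to both matrices and integral operators. All our lower bounds are attained by finite unweighted datasets. We put
$$L=\ln\frac1\delta,\qquad r=\sqrt{\varepsilon L},\qquad \kappa=\frac2\pi\sqrt{\frac L\varepsilon}=\frac{2L}{\pi r}.$$
Thus $r$ is the distance at which the affinity equals $\delta$. The volume of the unit ball of $\mathbb R^d$ is $\omega_d$, with $\omega_0=1$. For noninteger $s$, $C^s$ is the Hölder class. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $m$.

### 2.1. The earlier cover-based bound

An $(\ell,d)$-box has $d$ sides of length $\ell\ge1/\kappa$, and its other sides are shorter than $1/\kappa$. Theorem 3.2 of [7] asserts that a dataset $M$ covered by $N$ such boxes satisfies
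$$\rho_\delta(G^M_\varepsilon)\le N(\lfloor\kappa\ell\rfloor+1)^d. \tag{2.1}$$
Section 4.1 shows that (2.1) can fail by an unbounded factor, even for $N=1$. We keep the covering idea of [7], but use none of the estimates in [6,7].

## 3. Optimal cover-based bounds

The distinction between long and short sides has to be made at the scale $r$, and short sides have to enter the weight.

**Definition 3.1 (Weight of a box).** After a rigid motion, every closed rectangular box has the form
$$Q=E\times\prod_{j=1}^p[-t_j,t_j],\qquad E=\prod_{i=1}^d[-\ell_i/2,\ell_i/2],$$
where $d+p=m$, $\ell_i\ge r$ and $0\le t_j<r/2$. We call $E$ its *base*. Put $|E|=\prod_i\ell_i$ and $\Lambda_j=2\ln(r/t_j)\in(\ln4,\infty]$, with the convention $0\cdot\infty=0$. For $a>0$ let
$$h_a(Q)=\omega_d\Big(\frac\kappa2\Big)^d|E|\sum_{\substack{\alpha\in\mathbb N_0^p\\ \alpha\cdot\Lambda<aL}}\Big(a-\frac{\alpha\cdot\Lambda}L\Big)^{d/2}. \tag{3.1}$$
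The *weight* of $Q$ is $h(Q)=h_1(Q)$.

To follow a manifold closely, we also allow boxes to bend.

**Definition 3.2 ($\theta$-plate).** Let $0<\theta<1/2$, and let $Q$ be as above with $d\ge1$, all $\ell_i\ge r/\theta$ and all $t_j\le\theta r$. Let $P$ be a holomorphic $\mathbb C^p$-valued map on the complex $(r/\theta)$-neighborhood of $E$, real at real points, with $\|DP\|\le\theta$. A *$\theta$-plate* is a congruent copy of $\{(x,y+P(x)):(x,y)\in Q\}$. Its weight is $h(Q)$.

**Theorem 3.1.** *Let $X\subset\mathbb R^m$ be compact.*

*(a) For all $\varepsilon>0$ and $0<\delta\le1/2$, every cover of $X$ by boxes $Q_1,\dots,Q_N$ satisfies*
$$R_\delta(X)\le C\sum_jh(Q_j).$$
*Conversely, every box $Q$ contains a dataset of numerical rank at least $h(Q)/C$.*

*(b) For every $\gamma>0$ there is $\theta=\theta(m,\gamma)>0$ such that, if $L\ge1/\theta$, every cover of $X$ by $\theta$-plates $Q_1,\dots,Q_N$ satisfies*
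$$R_\delta(X)\le(1+\gamma)\sum_jh(Q_j).$$
*Conversely, if the plates are at mutual distances at least $2r$, their union contains a dataset of numerical rank at least $(1-\gamma)\sum_jh(Q_j)$.*

The members of a cover may overlap and may differ in size, dimension and orientation.

Now let $\mathcal M\subset\mathbb R^m$ be a compact submanifold without boundary, of dimension $1\le d<m$. Let $p=m-d$, and let $\mathcal M_t$ be the closed $t$-neighborhood of $\mathcal M$, which models data with bounded noise. Define
$$W(0)=\omega_d\Big(\frac\kappa2\Big)^d\operatorname{vol}(\mathcal M),\qquad W(t)=W(0)\sum_{k\ge0}\binom{k+p-1}{k}\Big(1-\frac{2k}L\ln\frac rt\Big)_+^{d/2}\quad(0<t<r).$$
The factor $W(0)$ is the classical Weyl count. In the next two theorems, $L\to\infty$ and $r\to0$ at arbitrary relative speeds.

**Theorem 3.2.** *If $\mathcal M$ is of class $C^s$ with $s>1$, then*
$$(1-o(1))\,W(0)\le R_\delta(\mathcal M)\le(1+o(1))\,W(r^s).$$
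*If also $t/r\to0$ and $t/r^s\to\infty$, then $R_\delta(\mathcal M_t)=(1+o(1))\,W(t)$.*

The upper bound treats $\mathcal M$ as though it had thickness $r^s$. The next theorem shows that this is unavoidable.

**Theorem 3.3.** *Let $s>1$. Every compact real-analytic submanifold without boundary, of dimension $1\le d<m$, has arbitrarily small $C^s$ perturbations $\mathcal M$, independent of $\varepsilon$ and $\delta$, such that*
$$R_\delta(\mathcal M)=(1+o(1))\,W(r^s).$$

Section 3.1 computes a local version of the rank on a plate. Section 3.2 adds these local ranks and proves Theorem 3.1. Sections 3.3 and 3.4 prove the other two theorems.

### 3.1. The local rank of a plate

In Sections 3.1 and 3.2 we rescale so that $r=1$. The kernel is then $e^{-L\|x-y\|^2}$. For complex vectors, $z\cdot w=\sum z_jw_j$.

Let $H$ be the Hilbert space of entire functions in $L^2(\mathbb C^m,\nu)$, where $\nu$ has density $(2L/\pi)^me^{-4L\|\operatorname{Im}z\|^2}$. This is the Fock space multiplied by $e^{-Lz\cdot z}$; see [15]. It is a tensor product of one-variable spaces, and its reproducing kernel is $K_w(z)=e^{-L(z-\bar w)\cdot(z-\bar w)}$. In particular, $G^M_\varepsilon$ is the Gram matrix of $(K_x)_{x\in M}$, and
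$$|F(z)|\le e^{2L\|\operatorname{Im}z\|^2}\|F\|,\qquad F\in H. \tag{3.2}$$

**Definition 3.3.** For compact $A\subset\mathbb R^m$, the *local rank* $n_a(A)$ is the least codimension of a closed subspace $V\subset H$ such that $\sup_A|F|^2\le e^{-aL}\|F\|^2$ for all $F\in V$.

Equivalently, $n_a(A)$ is the least dimension of a subspace within squared distance $e^{-aL}$ of every $K_x$, $x\in A$. It is nondecreasing in $a$ and $A$, and invariant under rigid motions. The classical Fekete point argument converts it into a dataset.

**Lemma 3.4.** *If $1\le n\le n_a(A)$, there is an $n$-point set $M\subset A$ with $\lambda_{\min}(G^M_\varepsilon)\ge e^{-aL}/n$.*

**Proof.** Choose $x_1,\dots,x_n\in A$ maximizing the Gram determinant. Every subspace of dimension less than $n$ has squared distance greater than $e^{-aL}$ from some $K_x$. Hence the maximum is positive, and each $K_{x_i}$ has squared distance greater than $e^{-aL}$ from the span of the others. These squared distances are the reciprocals of the diagonal entries of the inverse Gram matrix. Its trace is therefore at most $ne^{aL}$. □

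We need two properties of the weights. The sum (3.1) has at most $\prod_j(1+aL/\Lambda_j)$ terms. Those with $\alpha_j\le aL/(2m\Lambda_j)$ for all $j$ are at least $(a/2)^{d/2}$. Thus, uniformly for $a$ in a compact subset of $(0,\infty)$,
$$h_a(Q)\asymp L^d|E|\prod_j\Big(1+\frac L{\Lambda_j}\Big). \tag{3.3}$$
For $d\ge1$, the function $u_+^{d/2}$ is $\frac12$-Hölder on $(-\infty,2]$. The same count then gives
$$h_a(Q)=\big(1+O(|a-1|^{1/2})\big)h(Q),\qquad \tfrac12\le a\le2. \tag{3.4}$$

**Lemma 3.5.** *Let $Q$ be a box of diameter at most $D$.*

*(a) If $L\ge L_0(m,D)$, then $h(Q)/C\le n_{1/2}(Q)\le n_2(Q)\le Ch(Q)$.*

*(b) Let $0<\eta\le1/20$. Suppose that $d\ge1$, all $\ell_i\ge1/\eta$, all $t_j\le t_0(m,\eta)$ and $L\ge L_0(m,D,\eta)$. Then $n_a(Q)=(1+O(\sqrt\eta))h(Q)$ for $|a-1|\le3\eta$.*

**Proof.** For periods $T_i\ge1$, let $I_b(T)$ be the set of pairs $(\xi,\alpha)\in\prod_i(2\pi/T_i)\mathbb Z\times\mathbb N_0^p$ with
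$$\mathcal E(\xi,\alpha):=\frac{\|\xi\|^2}{4L}+\alpha\cdot\Lambda<bL.$$
For fixed $\alpha$, the frequencies fill a ball of radius $2L(b-\alpha\cdot\Lambda/L)^{1/2}$. The lattice cells have bounded diameter, so counting by volume has error $O(L^{d-1}\prod T_i)$. By (3.3), for $b$ in a compact subset of $(0,\infty)$,
$$\#I_b(T)=(1+O(1/L))\,h_b(Q)\prod_i\frac{T_i}{\ell_i}. \tag{3.5}$$
All cardinalities used below are at most $C_DL^m$.

*Upper bounds.* We use equispaced Fourier features [4] along the base and Taylor features [9] across it. Take $T_i=\ell_i+2$. By Poisson summation, the kernel at $(x,y),(x',y')\in Q$ equals
$$\sum_{\xi,\alpha}\Big(\prod_i\frac{\sqrt{\pi/L}}{T_i}\Big)e^{-\|\xi\|^2/(4L)}e^{i\xi\cdot(x-x')}\,\frac{(2L)^{|\alpha|}}{\alpha!}y^\alpha y'^\alpha e^{-L\|y\|^2-L\|y'\|^2}+O(e^{-4L}).$$
Each summand has rank at most one. Let $0<\beta<1$. To bound the summands outside $I_b(T)$, multiply their absolute values by $e^{(1-\beta)(\mathcal E-bL)}\ge1$ and sum over all indices with finite $\mathcal E$; the other summands vanish. Each frequency coordinate contributes at most $\sqrt{\pi/L}/T_i+\beta^{-1/2}$, and the coordinate $\alpha_j$ contributes at most $\exp(2Lt_j^{2\beta})$. Hence the kernel is uniformly within
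$$\Delta=C\beta^{-m/2}\exp\Big(-L\Big[(1-\beta)b-2\sum_jt_j^{2\beta}\Big]\Big)+Ce^{-4L}$$
of a kernel of rank at most $N=\#I_b(T)$.

The kernel matrix of any $N+1$ points of $Q$ thus has an eigenvalue at most $(N+1)\Delta$. By Lemma 3.4, $n_a(Q)\le N$ whenever $(N+1)^2\Delta<e^{-aL}$.

For (a), take $\beta=1/2$ and $b=2m+6$, so that the bracket is at least $3$. For (b), take $\beta=\eta$ and $b=1+8\eta$, so that it is at least $1+5\eta$ when $t_0$ is small. The upper bounds follow from (3.3)–(3.5).

*Lower bounds.* Take $T_i=\ell_i$ and $b\le1$, and consider
$$F(x,y)=\sum_{(\xi,\alpha)\in I_b(T)}c_{\xi\alpha}\,e^{i\xi\cdot x-x\cdot x}\,y^\alpha e^{-Ly\cdot y}.$$
In one variable, direct integration gives
$$\|e^{i\xi z-z^2}\|^2=\frac L{\sqrt{2L-1}}\,e^{\xi^2/(4L-2)},\qquad\|z^ke^{-Lz^2}\|^2=\frac{k!}{(2L)^k}.$$
Since $\|\xi\|\le2L$ and $\alpha_j\le L$, the function multiplying $c_{\xi\alpha}$ has squared norm at most $CL^me^{\|\xi\|^2/(4L)}$.

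To bound the coefficients, divide $F$ by its Gaussian factors and take Fourier coefficients on $E$. By Bernstein's inequality, a polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^k\le e^k$ on the unit disc, and so are its coefficients. The degree in $y_j$ is at most $bL/\Lambda_j$. Therefore
$$|c_{\xi\alpha}|\,e^{-\alpha\cdot\Lambda/2}\le\exp\Big(D^2+L\sum_j(t_j^2+b/\Lambda_j)\Big)\sup_Q|F|.$$
This shows that the summands of $F$ are linearly independent, and that
$$\|F\|^2\le C_DL^{3m}\exp\Big(L\Big[b+2\sum_j(t_j^2+b/\Lambda_j)\Big]\Big)\sup_Q|F|^2.$$
If the bracket is below $a$ by a fixed margin and $L$ is large, no nonzero such $F$ lies in a subspace $V$ as in Definition 3.3. Then $n_a(Q)\ge\#I_b(T)$.

For (b), take $b=1-5\eta$, so that the bracket is at most $1-4\eta$ when $t_0$ is small. For (a), first divide every $t_j$ by $2\sqrt m$, which changes $h(Q)$ by a bounded factor. Then $b=1/(8+16m)$ makes the bracket at most $1/4$. Again (3.3)–(3.5) finish the proof. □

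Bending a box slightly has little effect on its local rank.

**Lemma 3.6.** *Given $D$ and $0<\eta<1$, there are $\zeta>0$ and $L_0$ with the following property. Let $A\subset\mathbb R^m$ be compact and contained in $\{\|x\|\le D\}$. Let $\Psi$ be holomorphic near $B=\{z\in\mathbb C^m:\|z\|\le D+2\}$ and real on $A$, with $\|\Psi(z)-z\|\le\zeta$ on $B$. Then $n_{a-\eta}(\Psi(A))\le n_a(A)$ for $\eta<a\le2$ and $L\ge L_0$.*

**Proof.** For $F\in H$, let $f=F\circ\Psi$, and let $\Pi F$ be the orthogonal projection of $1_Bf\in L^2(\nu)$ onto $H$. Suppose $\|F\|=1$. For small $\zeta$, (3.2) gives $|f(z)|\le e^{2L\|\operatorname{Im}z\|^2+\eta L/4}$ on $B$. Hence $\|\Pi F\|\le C_DL^{m/2}e^{\eta L/4}$. For $x\in A$, the reproducing formula reads
$$\Pi F(x)=\Big(\frac{2L}\pi\Big)^m\int_{x+w\in B}f(x+w)\,e^{Lw\cdot w}e^{-2L\|w\|^2}\,dw.$$
By the mean value property, the region $\|w\|\le2$ contributes $c_Lf(x)$, where $c_L\to1$. The integrand has modulus at most $e^{-L\|w\|^2+\eta L/4}$, so the remaining region contributes at most $e^{-3L}$ for large $L$.

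Let $V$ realize $n_a(A)$. If $\Pi F\in V$, then
$$|F(\Psi(x))|\le2\big(C_DL^{m/2}e^{\eta L/4-aL/2}+e^{-3L}\big)\le e^{-(a-\eta)L/2}.$$
The codimension of $\Pi^{-1}V$ is at most that of $V$. □

For $0<\eta\le1/20$, a *tile* is the part of a plate above a sub-box of its base whose sides lie in $[r/\eta,3r/\eta]$. Its weight is given by (3.1), with this sub-box as base.

**Corollary 3.7.** *If $\theta$ is small enough in terms of $m$ and $\eta$, and $L\ge1/\theta$, every tile $A$ of a $\theta$-plate satisfies*
$$n_a(A)=(1+O(\sqrt\eta))h(A),\qquad|a-1|\le2\eta.$$

**Proof.** Translate so that the base of $A$ is centered at $0$ and $P(0)=0$. The maps $(x,y)\mapsto(x,y\pm P(x))$ take a box $Q$ to $A$ and back. Both sets lie in a ball of radius $D=D(m,\eta)$ about $0$, and $\|P\|\le\theta(D+2)$ on the complex ball of radius $D+2$. Lemma 3.6 gives $n_{a-\eta}(Q)\le n_a(A)\le n_{a+\eta}(Q)$. Apply Lemma 3.5(b). □

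### 3.2. Adding local ranks

The threshold in Definition 2.1 depends on $\lambda_1$, and hence on the whole measure. The next lemma handles this with a loss that is independent of the measure and of the size of the cover.

**Lemma 3.8.** *Let $A_1,\dots,A_N$ be nonempty compact sets of diameter at most $D$. Let $0<\eta\le1/2$ and $L\ge L_0(m,D,\eta)$.*

*(a) $R_\delta(\bigcup_jA_j)\le\sum_jn_{1+\eta}(A_j)$.*

*(b) If the sets are at mutual distances at least $2$, their union contains a dataset of numerical rank $\sum_jn_{1-\eta}(A_j)$.*

**Proof.** (a) Fix $\mu$. If a Borel set $S$ has diameter at most $L^{-1/2}$, testing $G^\mu_\varepsilon$ on $1_S$ gives $\mu(S)\le e\lambda_1$. Every unit cube therefore has measure at most $CL^{m/2}\lambda_1$.

Partition the union into Borel sets $A_j'\subset A_j$, and let $V_j$ realize $n_{1+\eta}(A_j)$. For $u\in L^2(\mu)$ put
$$\Phi_j=\int_{A_j'}u(x)K_x\,d\mu(x),\qquad b_j=\int_{A_j'}|u|\,d\mu.$$
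Require $\Phi_j\in V_j$ for every $j$. This imposes at most $\sum_jn_{1+\eta}(A_j)$ linear conditions on $u$. Under these conditions,
$$\|\Phi_j\|^2=\int_{A_j'}\bar u\,\Phi_j\,d\mu\le b_je^{-(1+\eta)L/2}\|\Phi_j\|.$$
We also have $|\langle\Phi_i,\Phi_j\rangle|\le b_ib_je^{-L\operatorname{dist}(A_i,A_j)^2}$. Combining the two bounds gives
$$\langle G^\mu_\varepsilon u,u\rangle=\Big\|\sum_j\Phi_j\Big\|^2\le\iint|u(x)||u(y)|\min\Big\{e^{-(1+\eta)L},\,e^{-L(\|x-y\|-2D)_+^2}\Big\}\,d\mu(x)\,d\mu(y).$$
Sum over unit cubes, using $e^{-Lv^2}\le e^{-4(L-1)}e^{-v^2}$ for $v\ge2$. The integral of the minimum in either variable is at most $C_DL^{m/2}e^{-(1+\eta)L}\lambda_1$, which is less than $\delta\lambda_1$ for large $L$. Schur's test and the min–max principle prove (a).

(b) Enclosing $A_j$ in a cube and using Lemma 3.5(a) gives $n_{1-\eta}(A_j)\le C_DL^m$. Choose $n_{1-\eta}(A_j)$ points in $A_j$ by Lemma 3.4, and let $M$ be the set of all chosen points. The diagonal blocks of $G^M_\varepsilon$ have eigenvalues at least $e^{-(1-\eta)L}/(C_DL^m)$.

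By separation, a unit cube meets a bounded number of the $A_j$. Hence the row sums of $G^M_\varepsilon$ are at most $C_DL^m$, and the row sums outside the diagonal blocks are at most $C_DL^me^{-4L}$. For large $L$,
$$\frac{\lambda_{\min}}{\lambda_1}\ge\frac{e^{-(1-\eta)L}}{C_DL^{2m}}>\delta.\qquad\square$$

**Proof of Theorem 3.1.** (a) Cut each long side into equal parts of length in $[1,2]$. This preserves the total weight. For $L\ge L_0(m)$, Lemma 3.8(a) with $\eta=1/2$ and Lemma 3.5(a) give the upper bound. For the converse, keep every third piece in each long direction and use Lemma 3.8(b).

For $\ln2\le L\le L_0$, return to the original units. By (3.3), $h(Q)\asymp\prod(1+\ell/\sqrt\varepsilon)$, where the product runs over all $m$ side lengths. The upper bound follows from the case $L=L_0$, since the numerical rank is monotone in $\delta$. For the converse, take a grid in $Q$ of spacing $C\sqrt\varepsilon$, with $C$ so large that the off-diagonal row sums are at most $1/4$. All eigenvalues then lie in $[3/4,5/4]$, so all are counted.

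(b) Choose $\eta$ small in terms of $m$ and $\gamma$, and then $\theta$ small. Cut each plate into tiles with base sides in $[2/\eta,3/\eta]$. Lemma 3.8(a) and Corollary 3.7 give the upper bound.

For the converse, remove a margin of width $3$ along every face of the base of each tile. This loses a fraction $O(\eta)$ of the weight, and leaves the tiles of each plate at mutual distances at least $6$. Apply Lemma 3.8(b) and Corollary 3.7. □

### 3.3. Volume-based bounds

We now use the original units. Local ranks are understood after rescaling by $1/r$. Multiplying all $\Lambda_j$ by $u$ turns $h_1$ into $u^{d/2}h_{1/u}$. Hence (3.4) shows that, for $t,t'=o(r)$,
$$\ln(r/t')\sim\ln(r/t)\quad\Longrightarrow\quad W(t')\sim W(t). \tag{3.6}$$

**Proof of Theorem 3.2.** Fix a small $\eta$, and then a sufficiently small $\theta\le\eta$. We prove the assertions with relative error $O(\sqrt\eta)$ in the limit, which suffices.

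Cover $\mathcal M$ by finitely many open patches, each the graph of a $C^s$ map $\phi_i$ over a ball in a tangent plane, with $\|D\phi_i\|\le\theta/2$ on a larger ball. The patch boundaries have measure zero. Removing overlaps therefore partitions $\mathcal M$ into graphs over Jordan measurable sets $E_i$, with
$$\sum_i|E_i|=(1+O(\eta))\operatorname{vol}(\mathcal M).$$

In each plane take a grid of cubes of side $r/\theta$. On a cube near $E_i$, let $P$ be the Taylor polynomial of $\phi_i$ of degree $\lceil s\rceil-1$ at the center. For small $r$, it satisfies the conditions of Definition 3.2. Moreover, $\|\phi_i-P\|\le C_1r^s$ on the cube, with $C_1$ independent of $r$. Suppose $r^s\ll t\ll r$, so that eventually $C_1r^s\le t/2$.

*Upper bounds.* Every point of $\mathcal M_t$ has, for some $i$, coordinates $(x,y)$ with $\operatorname{dist}(x,E_i)\le t$ and $\|y-\phi_i(x)\|\le2t$. Thus $\mathcal M_t$ is covered by the plates with all $t_j=3t$ over the cubes within distance $t$ of the $E_i$. By Jordan measurability, their total weight is $(1+O(\eta))W(3t)$ for small $r$. Theorem 3.1(b) and (3.6) give the upper bound for $\mathcal M_t$. Taking $t=r^s\ln(1/r)$ and using (3.6) again gives the upper bound for $\mathcal M$.

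*Lower bound for $\mathcal M_t$.* Choose finite unions of closed cubes $E_i'\subset\operatorname{int}E_i$ with $|E_i'|\ge(1-\eta)|E_i|$. Their graphs are disjoint compact sets. Call their union $\mathcal K$. Over the grid cubes contained in $E_i'$, form the plates with all $t_j=t/(2\sqrt p)$. Cut and trim them as in the proof of Theorem 3.1(b). Eventually this gives tiles $A_j$ with
$$A_j\subset\mathcal K_t,\qquad\operatorname{dist}(A_j,A_l)\ge6r\quad(j\ne l),\qquad\sum_jh(A_j)\ge(1-O(\eta))W(t). \tag{3.7}$$
Lemma 3.8(b) and Corollary 3.7 give the lower bound.

*Lower bound for $\mathcal M$.* Let $E$ be the base of one of these tiles, and let $A\subset\mathcal M$ be the graph over $E$. After translating and rescaling to $r=1$, we have $\|y\|^2\le\eta/2$ on $A$, because $\theta$ is small. The map $F\mapsto F(x,0)e^{-Ly\cdot y}$ is an orthogonal projection in $H$. Pulling back an optimal subspace for $A$ under this map gives
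$$n_{1-\eta}(A)\ge n_{1-2\eta}(E\times\{0\})=(1+O(\sqrt\eta))\,\omega_d(\kappa/2)^d|E|.$$
Sum these estimates using Lemma 3.8(b). □

### 3.4. A manifold that attains the bound

We construct a manifold on which a function of $H$ can be small only if it is also small in a surrounding tube. The idea that a smooth curve can control holomorphic functions as a full-dimensional set does goes back to the non-pluripolar curve of Diederich and Fornæss [10]. Here we need a quantitative version, at every scale and near almost every point.

Let $q=2^{p+2}$ and $k=\lceil s\rceil$. Choose a two-to-one map $S$ from the even digits $\{0,2,\dots,q-2\}$ onto $\{0,1\}^p$. By Hermite interpolation, there is a $1$-periodic $C^k$ map $\chi:\mathbb R\to\mathbb R^p$ that is a polynomial of degree at most $2k+1$ on each interval $[a/q,(a+1)/q]$, $0\le a<q$, and equals $S(a)$ there when the digit $a$ is even. Put
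$$\psi(u)=\sum_{j\ge1}c_j\chi(q^ju),\qquad c_j=j^{-2}q^{-sj}.$$
The series converges in $C^s$.

Partition the given analytic manifold into graphs as in Section 3.3, and subdivide the interiors of the $E_i$ into countably many cubes. This gives disjoint open patches of full total measure, each the graph of an analytic map $\phi$ over a cube $\prod_l(a_l,a_l')$. On each cube replace $\phi$ by
$$\phi(x)+\Theta(x)\psi(x_1),$$
where $\Theta$ is a positive multiple of $\prod_l[(x_l-a_l)(a_l'-x_l)]^{k+1}$.

Each perturbation extends by zero to a $C^s$ map on the manifold. Choose the multiples so that the sum of their $C^s$ norms is as small as desired. The perturbed inclusion is then a $C^s$ embedding. Let $\mathcal M$ be its image, and let $\mathcal U$ be the union of the modified patches. The set $\mathcal U$ is open and has full measure in $\mathcal M$.

Put $\varrho=q^{-s}/4$. Call a subset of $[0,2]$ a *tree* if its points are indexed by the infinite binary sequences so that two points whose sequences first differ at position $i\ge0$ are at distance at least $\varrho^{i+1}$.

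**Lemma 3.9.** *If $Y$ is a tree, $f$ is a polynomial of degree at most $N$, where $N\ge1$, and $T\ge2$, then*
$$\max_{|z|\le T}|f(z)|\le(4T/\varrho^2)^{2N}\sup_Y|f|.$$

**Proof.** Choose $n$ with $N<2^n\le2N$, and choose one node in $Y$ for each binary prefix of length $n$. The product of the distances from any node to the others is at least
$$\prod_{i<n}\varrho^{(i+1)2^{n-1-i}}\ge\varrho^{2^{n+1}}.$$
Lagrange interpolation bounds $|f(z)|$ by $2^n(2T)^{2^n}\varrho^{-2^{n+1}}\sup_Y|f|$. □

**Lemma 3.10.** *Let $\mathcal K\subset\mathcal U$ be compact, and put $\tau=\ln(1/r)$ and $t=\tau r^s$. As $r\to0$ with $L\ge(s-1)\tau$,*
$$\sup_{B(z,t)}|F|\le e^{o(L)}\Big(\sup_{\mathcal M\cap B(z,r)}|F|+e^{-L}\Big),$$
*uniformly for $z\in\mathcal K$ and $\|F\|\le1$. The balls are closed balls in $\mathbb R^m$.*

**Proof.** Constants in this proof may depend on $\mathcal M$, $s$ and $\mathcal K$. The set $\mathcal K$ meets finitely many patches, each in a compact set. We may therefore work in a compact part of one cube, where $\Theta$ is bounded below.

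Fix $(x^0,y^0)\in B(z,t)$. Let $J$ be the least integer with $q^{-J}\le r\tau^{-2k-1}$. Then $J\le C\tau$ and $r^s\tau^{-C}\le c_J\le r^s$. Let $I=[u_0,u_0+q^{-J}]$ be a $q$-adic interval containing $x_1^0$. On $I$, the sum $\sum_{j<J}c_j\chi(q^ju)$ coincides with a polynomial $\psi_I$. For $v\in\mathbb C$ and $w\in\mathbb C^p$ put
$$x(v)=(u_0+q^{-J}v,x_2^0,\dots,x_d^0),$$
$$Z(v,w)=\Big(x(v),\ \phi(x(v))+\Theta(x(v))\big[\psi_I(x_1(v))+c_Jw\big]\Big).$$
We establish three properties of $Z$.

*The target point.* We have $\|\psi-\psi_I\|\le Cc_J$ on $I$, and $(x^0,y^0)$ is within vertical distance $Ct$ of the graph. Hence $(x^0,y^0)=Z(v^0,w^0)$ with $v^0\in[0,1]$ and $\|w^0\|\le T:=\tau^{C}$.

*A large domain of holomorphy.* Suppose $|v|\le\tau$ and all $|w_i|\le r^{1-s}$. The $j$th term of $\psi_I(x_1(v))$ differs from its value at $v=0$ by at most $Cc_jq^{j-J}\tau^{2k+1}$. Since $\sum_jc_jq^j<\infty$, the total change is at most $Cr$. Also $\|x(v)-x(0)\|\le r$ and $c_J\|w\|\le Cr$. Thus $Z(v,w)$ is within $Cr$ of the real point $Z(0,0)$. By (3.2), rescaled, $f=F\circ Z$ is holomorphic and bounded by $e^{CL}$ on this polydisc.

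*Trees inside the manifold.* Let
$$Y=\Big\{\sum_{i\ge0}\sigma_i\,c_{J+i}/c_J:\ \sigma_i\in\{0,1\}\Big\}.$$
This is a tree, since $\varrho\le c_{j+1}/c_j\le1/8$. If $v=\sum_{i\ge0}a_iq^{-i-1}$ has only even digits, then
$$\psi(x_1(v))=\psi_I(x_1(v))+\sum_{i\ge0}c_{J+i}S(a_i).$$
Given $w\in Y^p$, there are two choices for each digit that make the last sum equal to $c_Jw$. The resulting values of $v$ form a tree $Y_w$, because a first difference at position $i$ gives distance at least $q^{-i-1}$. For $v\in Y_w$, the point $Z(v,w)$ lies on $\mathcal M$. It also lies in $B(z,r)$, since the graph is Lipschitz and $q^{-J}+t=o(r)$.

Now truncate the Taylor series of $f$ at degree $N_1=\lceil C'L/\ln\tau\rceil$ in $v$ and at degree $N_2=\lceil C'L/\tau\rceil$ in each $w_i$. By Cauchy's estimates, the error on $|v|\le2$, $|w_i|\le T$ is at most
$$Ce^{CL}\big[(2/\tau)^{N_1}+(Tr^{s-1})^{N_2}\big]\le e^{-L},$$
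provided $C'$ is large and $r$ is small. Apply Lemma 3.9 to the truncation, first in $v$ on $Y_w$ for each $w\in Y^p$, and then in each $w_i$ on $Y$. This gives
$$|f(v^0,w^0)|\le C^{N_1}(CT)^{2pN_2}\Big(\sup_{\mathcal M\cap B(z,r)}|F|+e^{-L}\Big)+e^{-L}.$$
Finally, $N_1+N_2\ln T=o(L)$, because $L\ge(s-1)\tau$ and $\ln T\le C\ln\tau$. □

**Proof of Theorem 3.3.** By Theorem 3.2, only the lower bound remains. If $L\le2(s-1)\tau$, then $W(r^s)=W(0)$ and Theorem 3.2 supplies it.

Otherwise, fix $\eta$ and take the tiles (3.7) with $t=\tau r^s$. Since $\mathcal U$ is open and has full measure, the sets $E_i'$ can be chosen so that $\mathcal K\subset\mathcal U$. The sets
$$A_j^*=\{z\in\mathcal M:\operatorname{dist}(z,A_j)\le2r\}$$
are at mutual distances at least $2r$. By Lemma 3.10, for small $r$ the bound $|F|^2\le e^{-(1-\eta)L}\|F\|^2$ on $A_j^*$ implies $|F|^2\le e^{-(1-2\eta)L}\|F\|^2$ on $A_j$. Lemma 3.8(b), Corollary 3.7 and (3.6) now give
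$$R_\delta(\mathcal M)\ge\sum_jn_{1-\eta}(A_j^*)\ge\sum_jn_{1-2\eta}(A_j)\ge(1-O(\sqrt\eta))\,W(r^s).$$
Let $\eta\to0$. □

## 4. Examples and discussion

### 4.1. Comparison with the earlier bound

**Example 1 (Three points).** Let $\delta=0.01$ and $\varepsilon=4L/\pi^2$, so that $\kappa=1$. An equilateral triangle of side $\sqrt3/2$ fits in a $1\times\frac34$ rectangle, so (2.1) bounds the numerical rank of its vertices by $2$. The eigenvalues are $1+2g$, $1-g$ and $1-g$, where $g=e^{-3\pi^2/(16L)}\approx0.669$. The smallest is about $0.14$ times the largest, so the numerical rank is $3$.

**Example 2 (Short sides cannot be ignored).** Let $d<m$, and take an $(\ell,d)$-box with $\ell\ge r$ and short sides of length $1/(2\kappa)$. Then $\Lambda_j\sim2\ln L$ as $L\to\infty$. By Theorem 3.1(a),
$$R_\delta(Q)\asymp(\kappa\ell)^d\,(L/\ln L)^{m-d}.$$
Hence no constant factor repairs (2.1).

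**Example 3 (Very thin boxes).** If all long sides equal $\ell$ and all $t_j\le r\sqrt\delta$, only $\alpha=0$ contributes to the weight. Thus $h(Q)=2^{-d}\omega_d(\kappa\ell)^d$. As $L$ and $\ell/r$ tend to infinity, Theorem 3.1(b) improves (2.1) by the factor $2^{-d}\omega_d$, and this factor is optimal. It equals $\pi/4$ for $d=2$ and about $0.0025$ for $d=10$.

### 4.2. Polynomial precision and plane curves

Let $\delta=\varepsilon^a$ with $a>0$ fixed. Then $2\ln(r/r^s)/L\to(s-1)/a$ as $\varepsilon\to0$. Theorems 3.2 and 3.3 give the following.

**Corollary 4.1.** *For $s>1$, every compact $C^s$ manifold as in Section 3 satisfies*
$$\limsup_{\varepsilon\to0}\frac{R_\delta(\mathcal M)}{\omega_d(\kappa/2)^d\operatorname{vol}(\mathcal M)}\le\sum_{k\ge0}\binom{k+m-d-1}{k}\Big(1-\frac{k(s-1)}a\Big)_+^{d/2}.$$
*A single manifold attains equality for all $a$. The ratio tends to $1$ for every $C^s$ manifold if and only if $a\le s-1$.*

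For a closed $C^2$ plane curve, the denominator is $\kappa$ times its length, which is the leading term of the length bound in [7, Section 4.2]. That term is correct for $a\le1$. For $a=2$, the worst case is larger by exactly the factor $1+1/\sqrt2$.

### 4.3. Discussion

The terms of $W(t)$ count functions that oscillate along the manifold and have polynomial degree $k$ across it. Each normal degree uses $2\ln(r/t)$ of the available logarithmic precision $L$, and the remainder determines the admissible tangential frequencies. Theorem 3.3 shows that limited smoothness alone can make all these functions significant, exactly as noise of amplitude $r^s$ does.

The lower bounds concern the worst dataset on a given set, and a particular sample may have smaller rank. The constants and the speed of convergence depend on $m$. For boxes with a side comparable to $r$, we determine the order of the numerical rank but not its leading constant.

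## 5. Conclusion

The numerical rank of a Gaussian kernel is bounded, uniformly over datasets and measures, by a sum of explicit weights over a cover. These weights have the optimal order for all boxes and the optimal constant for long thin plates. On a $C^s$ manifold they give the volume bound $W(r^s)$, which is attained asymptotically throughout the range $1\ll\ln(1/\delta)\ll1/\varepsilon$.
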